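# Quasi-Polynomial Sample Complexity of Planning for Single-Resource Allocation with Arbitrary Exogenous Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a quasi-polynomial planner for allocating one resource over time when the inputs are arbitrarily correlated and known only through a simulator. The problem includes multiple stopping with any number of selections, as well as capacitated inventory control. Existing guarantees are exponential either in the horizon $T$ or in a power of $1/\epsilon$, and it has been open whether this is unavoidable. We show that an ascending auction among pairs of simulated trajectories contracts the optimality gap of the dual problem, so that polylogarithmically many levels of nested simulation suffice. The resulting policy is within $\epsilon$ per period of the best online policy and uses $\exp(O(\log^5(1/\epsilon)))$ trajectories, for every horizon and every state space. For many resources we prove that exponential cost is necessary: to reach accuracy $1/(5T)$, every algorithm needs $2^{T-1}$ trajectories on some $T$-stage stochastic linear program with $O(T^3)$ resources.

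## 1 Introduction

Many applications of reinforcement learning (RL) involve a simple controlled quantity driven by a complicated uncontrolled process. A battery responds to electricity prices, a warehouse to demand, and a selection budget to a stream of candidates. These are Markov decision processes (MDPs) with exogenous inputs [1]. The inputs may be high-dimensional and depend on their whole history. Often they are available only through a generative model that continues a given history. This paper studies how many such continuations are needed to act almost optimally.

There are two general approaches. Sparse sampling [2] and sample average approximation [3, 4] grow a scenario tree whose size is exponential in the horizon. More recent methods evaluate a gradient iteration recursively, only at the histories where it is needed [5, 6]. They avoid the exponential dependence on the horizon, but their cost is exponential in a power of $1/\epsilon$, where $\epsilon$ is the error per period. A constant total error requires $\epsilon\approx1/T$, and then both approaches are exponential in a power of $T$.

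Shapiro and Nemirovski argued that multistage stochastic programs are intractable in general [3, 4]. Their evidence concerns a particular sampling method, and the conclusion has remained under debate [5, Section 1.1]. The lower bound for general MDPs [2] does not decide the matter, because it uses actions that steer the process into exponentially many different subtrees. Here actions have no effect on the inputs and the problem is convex. We show that the exponential cost can be avoided with one resource and cannot be avoided with polynomially many.

### 1.1 Challenges and Contributions

The dual of a single-resource problem is a minimization over scalar martingales, which serve as bid prices. Each round of an iterative method for this dual adds one level of conditional expectation, and each level multiplies the number of simulations. Gradient methods take polynomially many rounds in $1/\epsilon$. To do better we need geometric convergence, although the problem has no discount factor and no bounded condition number.

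We obtain it from the fact that a scalar martingale is a flow on the scenario tree. The difference between the current martingale and an optimal one splits, without cancellation, into flows along at most two trajectories. Finding a good improvement is therefore a packing problem over pairs of trajectories. An ascending auction solves it to within a logarithmic factor in polylogarithmically many rounds, and every quantity in the auction can be estimated by simulation. Our contributions are the following.

- We construct an iteration that contracts the dual gap at rate $1-\Omega(1/\log(1/\epsilon))$, for arbitrary convex Lipschitz costs (Theorem 4.3).
- We show that its output can be evaluated at any one history with quasi-polynomially many simulations (Theorem 5.2).
- We obtain an $\epsilon$-optimal policy using $\exp(O(\log^5(1/\epsilon)))$ trajectories (Theorem 6.1). For multiple stopping and inventory control, total error $\epsilon$ costs $\exp(O(\log^5(T/\epsilon)))$ trajectories (Corollary 6.2).
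- We prove an unconditional $2^{T-1}$ lower bound for multistage stochastic linear programs of polynomial dimension (Theorem 7.1).

## 2 Related Work

The closest work is that of Cetin, Chen and Goldberg [5], who study online packing with general correlations in the same simulator model. For multiple stopping, their leading example, they achieve total error $\epsilon T$ with $\mathrm{poly}(1/\epsilon)^{\mathrm{poly}(1/\epsilon)}$ simulations per decision. We replace the polynomial in the exponent by $O(\log^4(1/\epsilon))$. Their method also covers several resources, as does the mirror descent method of Zhang and Jaillet [6].

For a single selection, Goldberg and Chen [7] achieve total error $\epsilon$ with $\exp(O(\epsilon^{-2}))T^{O(1/\epsilon)}$ simulations; see also [8]. Chen [9] extends this approach to a constant number of selections. These bounds are better than ours when the total error and the number of selections are both fixed. Multilevel Monte Carlo methods such as [10] have a cost exponential in the number of stages. For inventory control, an approximation scheme is known under independent demands [11], and a factor-two approximation under correlated demands with order capacities [12].

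Several of our ingredients are classical. Martingale bid prices appear in [13]. Weintraub [14] improves a convex-cost flow geometrically by cancelling many cycles at once. Multiplicative growth of packing variables is due to Luby and Nisan [15], and logarithmic guarantees from increasing prices appear in [16, 17]. Recursive local evaluation of a parallel algorithm is due to Parnas and Ron [18], and is applied to scenario trees in [5, 6]. Our lower bound combines Shamir's secret sharing [19] with the soundness argument of the sum-check protocol [20], and is related to the query bounds for polynomial summation in [21].

## 3 Formulation

### 3.1 Resource allocation with exogenous inputs

The input is a random root-to-leaf path $X_0,\dots,X_T$ in a finite tree. A node represents an entire history, so any dependence across time is allowed. Let $P(v)>0$ be the probability of reaching node $v$. The size of the tree enters none of our bounds.

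A *simulator call* at a previously seen node returns an independent continuation from that node to a leaf, together with the data attached to the nodes on it.

**Assumption 3.1.** Each non-root node $v$ carries a nonempty closed interval $I_v\subseteq[-1,1]$ and a convex 1-Lipschitz function $c_v:I_v\to[-1,1]$. Each leaf $v$ also carries a convex 1-Lipschitz function $h_v:[-1,1]\to[-1,1]$.

In period $t$, a policy observes $X_t$ and chooses $u_t\in I_{X_t}$, possibly at random. Its cost is
$$
\mathrm{Cost}(u)=\mathbb E\Big[\frac1T\sum_{t=1}^Tc_{X_t}(u_t)+h_{X_T}\Big(\frac1T\sum_{t=1}^Tu_t\Big)\Big].\tag{1}
$$
Let $\mathrm{OPT}$ be the minimum over all policies, including those that know the whole tree. We consider two applications and one extension.

**Multiple Stopping.** Each node offers a reward $r_v\in[0,1]$. The policy may accept at most $b$ of the $T$ offers and maximizes its expected total reward.

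**Inventory and Storage Control.** The objective is $\mathbb E\sum_{t=1}^T[c_{X_t}(u_t)+g_{X_t}(u_1+\dots+u_t)]$, with each $g_v$ convex and 1-Lipschitz on $\mathbb R$. For example, $u_t$ is an order subject to a random capacity, and $g_v$ is the holding or backlog cost given the cumulative demand.

**Several Resources.** With $d$ resources, $I_v$ is a compact convex subset of the unit $\ell_1$ ball of $\mathbb R^d$, and the costs in (1) are 1-Lipschitz in $\ell_1$. We take $d=1$ until Section 7.

### 3.2 Dual Objective

A function $Y$ on the leaves defines the martingale $M^Y(v)=\mathbb E[Y(X_T)\mid v]$. Call $Y$ *feasible* if $|Y|\le1$. Fix $\alpha\in(0,1]$ and put
$$
c_v^\star(m)=\max_{u\in I_v}\Big\{-mu-c_v(u)-\frac\alpha2u^2\Big\},\qquad
h_v^\star(m)=\frac\alpha2m^2+\max_{|s|\le1}\{ms-h_v(s)\}.
$$
Let $u_v(m)$ be the maximizer in the first expression. It is the regularized best response to the bid price $m$. The dual objective is
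$$
D(Y)=\mathbb E\Big[\frac1T\sum_{t=1}^Tc^\star_{X_t}(M^Y(X_t))+h^\star_{X_T}(Y(X_T))\Big],
$$
and $D^*$ is its minimum over feasible $Y$.

**Lemma 3.2.** For every feasible $Y$ and every real function $p$ on the nodes, the policy $u_t=u_{X_t}(p(X_t))$ satisfies
$$
\mathrm{Cost}(u)\le \mathrm{OPT}+\alpha+\frac2\alpha\bigg[\frac1T\sum_{t=1}^T\mathbb E|p(X_t)-M^Y(X_t)|+\sqrt{\frac{2(D(Y)-D^*)}{\alpha}}\bigg].
$$

A bounded martingale can be tracked on a coarse time grid. Fix an integer $H\ge16$ and let $t_k=\lfloor kT/H\rfloor$. The process $Z_k=(k,X_{t_k})$, $0\le k\le H$, defines the *coarse tree*. It has depth $H$ and the same leaves as the original tree. To a coarse node $v$ at depth $k\ge1$, attach the function
$$
\varphi_v(m)=\frac13\Big[\frac1T\sum_{t_{k-1}<t\le t_k}c^\star_{X_t}(m)+\mathbf 1_{\{k=H\}}h_v^\star(m)\Big],
$$
where the $X_t$ are read from the history $v$. This function is convex and 1-Lipschitz on $[-1,1]$. Extend it to $\mathbb R$ with the same two properties, and define
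$$
\Phi(Y)=\mathbb E\sum_{k=1}^H\varphi_{Z_k}(M^Y(Z_k)),\qquad \Phi^*=\min_{|Y|\le1}\Phi(Y).
$$

**Lemma 3.3.** Let $t^-$ be the last grid time not exceeding $t$. Every feasible $Y$ satisfies
$$
|D(Y)-3\Phi(Y)|\le H^{-1/2},\qquad \frac1T\sum_{t=1}^T\mathbb E|M^Y(X_t)-M^Y(X_{t^-})|\le H^{-1/2}.
$$

Both lemmas are proved in Appendix A. They reduce planning to minimizing $\Phi$ with $H=\mathrm{poly}(1/\epsilon)$. Sections 4 and 5 take place on the coarse tree. All implied constants are absolute.

## 4 Contraction of the Dual Gap

Give each non-root node $v$ two *ports*, $(v,+)$ and $(v,-)$, which carry increases and decreases of the martingale. We change the martingale along *forks* of two kinds. Below, $\omega$ and $\omega'$ are root-to-leaf paths.

- For each $\omega$ and each sign $\sigma$, there is a fork with origin $0$ and mass $\mu=P(\omega)$. It uses the ports $(\omega_k,\sigma)$ for $1\le k\le H$.
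- For each $1\le i<H$ and each ordered pair $(\omega,\omega')$ with $\omega_i=\omega'_i$, there is a fork with origin $i$ and mass $\mu=P(\omega)P(\omega')/P(\omega_i)$. It uses the ports $(\omega_k,+)$ and $(\omega'_k,-)$ for $i<k\le H$.

Given nonnegative weights $z$ on the forks, the *load* of a port is
$$
y_z(v,\sigma)=\frac1{P(v)}\sum_{f\text{ uses }(v,\sigma)}\mu(f)z(f).\tag{2}
$$

**Lemma 4.1 (Fork Decomposition).**

(a) For every $z$, the function $y_z(\cdot,+)-y_z(\cdot,-)$ is a martingale on depths $1,\dots,H$.

(b) For every martingale $\xi$ with $|\xi|\le2$, there is $z^*\ge0$ whose loads at $(v,+)$ and $(v,-)$ are the positive and negative parts $\xi(v)^+$ and $\xi(v)^-$. Moreover, for every set $B$ of forks,
$$
\sum_{f\in B}\mu(f)z^*(f)\le2\sqrt{(H+1)\mu(B)}.
$$

**Proof Sketch.** The submartingales $\xi^+$ and $\xi^-$ have the same drift at every node. We route each drift to the leaves proportionally, and pair the two routes independently. The bound on $B$ follows from this product form.

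Next, each port posts a *toll* for its use. Let $\hat m_v\in[-1,1]$ be an estimate of the current martingale at $v$. The port $e=(v,\sigma)$ has capacity $\kappa_e=1-\sigma\hat m_v$ and cost
$$
\psi_e(y)=\varphi_v(\hat m_v+\sigma y)-\varphi_v(\hat m_v),\qquad 0\le y\le\kappa_e .
$$
Set
$$
\gamma=H^{-4},\qquad J=\lceil6\log_2H\rceil,\qquad \eta=\frac1{8J},\qquad R=\min\{r\in\mathbb N:(1+\eta)^r\ge H^{16}\}.
$$
For each level $j\ge0$, consider
$$
\min_{0<y\le\kappa_e}\frac{\psi_e(y)+2^j\gamma}{y}.\tag{3}
$$
If this minimum is below $2H$, the level is *open*. Its toll $\rho_j$ is then the minimum, and its *lot* $S_j$ is the least minimizer. Thus selling the volume $S_j$ at toll $\rho_j$ earns a profit of exactly $2^j\gamma$. Otherwise, or if $\kappa_e=0$, the level is *closed* and $\rho_j=2H$.

Tolls may be negative. The toll of a fork is the sum of the current tolls of its ports.

**Algorithm 1: Fork Auction**

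*Input:* a feasible $Y$.

1. At each node $v$, obtain an estimate $\hat m_v\in[-1,1]$ of $M^Y(v)$. At leaves use $\hat m_v=Y(v)$.
2. Set $z\equiv H^{-7}$. Start each port at level $0$. Set its marker to its load, which is $kH^{-7}$ at depth $k$.
3. Repeat for $R$ rounds:
   - Multiply $z(f)$ by $1+\eta$ for every fork $f$ with negative toll.
   - At each port, obtain an estimate $\hat y$ of the new load. If the port's level $j$ is open and $\hat y$ exceeds its marker by at least $S_j/(2J)$, move to level $j+1$ and reset the marker to $\hat y$.
4. At each leaf $v$, output $Y'(v)=Y(v)+\hat y(v,+)-\hat y(v,-)$, clipped to $[-1,1]$.

The increase of a port's load in a round is the volume it *sells* at its current toll. Let $q_e$ be its total volume, $\mathrm{Rev}_e$ its total toll revenue, and $\rho_e$ its final toll. Call a node *accurate* if all of its $2R+1$ estimates have error at most $H^{-9}$.

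**Lemma 4.2 (Profit of a Port).** Each port $e$ of an accurate node satisfies $q_e\le\kappa_e$ and
$$
\mathrm{Rev}_e-\psi_e(q_e)\ge\eta\big(\rho_ey-\psi_e(y)-\gamma\big)\qquad\text{for all }y\in[0,\kappa_e].
$$

**Theorem 4.3 (Contraction).** If each node is inaccurate with probability at most $H^{-15}$, then
$$
\mathbb E\,\Phi(Y')-\Phi^*\le(1-\eta)\big(\Phi(Y)-\Phi^*\big)+O(H^{-3}).
$$

**Proof Sketch.** Forks buy only when their toll is negative, so total revenue is nonpositive. The objective therefore falls by at least the total profit of the ports. By Lemma 4.2, this is about an $\eta$ fraction of the best profit available at the final tolls. At those tolls almost no fork is negative. Decomposing the move to an optimal martingale into forks then shows that the best available profit is at least the dual gap, up to a small error.

The full proofs are in Appendix B.

## 5 Efficient Estimators for Prices and Loads

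Algorithm 1 is defined on the whole tree, but we only evaluate a small part of it. Every estimate is an average of $n=H^{40}$ fresh independent samples.

**Prices.** To estimate $M^Y(v)$, simulate continuations from $v$ and average $Y$ at their leaves.

**Loads.** Let $v$ have depth $k$. To sample a fork through $(v,\sigma)$, choose its origin $i$ uniformly from $\{0,\dots,k-1\}$ and simulate its path of sign $\sigma$ from $v$. If $i\ge1$, also simulate its other path from the ancestor of $v$ at depth $i$. Average $kz(f)$ over the sampled forks.

**Lemma 5.1 (Accuracy).** With these estimators, each node is inaccurate with probability at most $H^{-15}$.

Start from $Y_0=0$ and apply Algorithm 1 a total of $L=\lceil(3/\eta)\ln H\rceil$ times, obtaining $Y_1,\dots,Y_L$.

**Theorem 5.2 (Local Evaluation).** We have $\mathbb E\,\Phi(Y_L)-\Phi^*=O(H^{-2})$. One realization of $Y_L$ can be evaluated consistently at any sequence of leaves, with at most $\exp(O(\log^5H))$ simulator calls per leaf.

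There are $O(\log^4H)$ rounds in all, and each estimate consults only polynomially many nodes of the preceding round. Appendix C gives the proofs.

## 6 Online Resource Allocation

The policy refreshes its bid price at the grid times and best-responds to it in between.

**Algorithm 2: Bid-Price Policy**

*Input:* an accuracy $\epsilon\in(0,1/2]$.

1. Set $\alpha=\epsilon/2$ and $H=\lceil C\epsilon^{-10}\rceil$, where $C$ is a large absolute constant.
2. At each grid time, including time $0$, simulate $n$ continuations of the observed history. Set $p$ to the average of $Y_L$ at their leaves, using Theorem 5.2.
3. In period $t$, play $u_{X_t}(p)$ with the latest $p$.

**Theorem 6.1.** Under Assumption 3.1, Algorithm 2 has expected cost at most $\mathrm{OPT}+\epsilon$. Over the entire horizon it makes at most $\exp(O(\log^5(1/\epsilon)))$ simulator calls. A bound of the same form suffices to estimate $\mathrm{OPT}$ within $\epsilon$ with probability at least $2/3$.

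**Corollary 6.2.** For multiple stopping with any budget $b$, there is a policy with expected total loss at most $\epsilon T$ that makes $\exp(O(\log^5(1/\epsilon)))$ calls. For multiple stopping and for inventory and storage control, there is a policy with expected total loss at most $\epsilon$ that makes $\exp(O(\log^5(T/\epsilon)))$ calls. Loss is measured against the optimal online policy, and the stopping policies never exceed the budget.

The proofs are in Appendix D. Apart from simulation, the algorithm only stores samples and solves one-dimensional problems such as (3). For explicitly given piecewise linear costs, these have closed-form solutions on each piece.

## 7 Lower Bound for Several Resources

Lemma 4.1 relies on the martingale being scalar. No method achieves a comparable guarantee in polynomial dimension.

**Theorem 7.1.** For every $T\ge2$ there is a family of instances with $d\le16T^3$ resources, polyhedral action sets, $c_v=0$ and $h_v=\|\cdot\|_1$ that has the following property. Any algorithm that estimates $\mathrm{OPT}$ within $1/(5T)$ with probability at least $2/3$ on every instance makes at least $2^{T-1}$ simulator calls in the worst case.

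**Proof Sketch.** A secret at the root is shared recursively down the tree, so that two shares are needed at each node. Only the shares at the leaves are visible, and fewer than $2^{T-1}$ of them reveal nothing. The actions encode an interactive proof that the secret is zero, and the cost penalizes inconsistent messages. Hence $\mathrm{OPT}$ reveals whether the secret is zero.

In terms of accuracy, $2^{\Omega(1/\epsilon)}$ calls are needed with $O(\epsilon^{-3})$ resources. The same holds for $\epsilon$-optimal policies, since $O(\epsilon^{-2})$ runs of such a policy estimate $\mathrm{OPT}$ within $2\epsilon$. The full proof is in Appendix E.

## 8 Conclusion

With arbitrary exogenous inputs, planning takes quasi-polynomially many simulations for one resource and exponentially many for polynomially many resources. Our upper bound is not polynomial, and its constants are far too large for direct use. It remains open whether a polynomial bound holds for one resource, and whether a quasi-polynomial bound holds for every fixed number of resources.

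## References

[1] S. R. Sinclair et al. Hindsight learning for MDPs with exogenous inputs. *ICML*, 2023.

[2] M. Kearns, Y. Mansour, A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

[3] A. Shapiro, A. Nemirovski. On complexity of stochastic programming problems. In *Continuous Optimization*, Springer, 2005.

[4] A. Shapiro. On complexity of multistage stochastic programs. *Operations Research Letters*, 2006.

[5] S. Cetin, Y. Chen, D. A. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

[6] J. Zhang, P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. Preprint, 2025.

[7] D. A. Goldberg, Y. Chen. Polynomial time algorithm for optimal stopping with fixed accuracy. arXiv:1807.02227.

[8] A. AmaniHamedani, A. Aouad, S. Işık, T. Kesselheim, A. Saberi. Bayesian optimal stopping: invincible prophets and achievable philosophers. arXiv:2611.26829.

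[9] Y. Chen. PhD thesis, Cornell University, 2021.

[10] B. Şen, Y. Hu, D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075.

[11] N. Halman, D. Klabjan, M. Mostagir, J. Orlin, D. Simchi-Levi. A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. *Mathematics of Operations Research*, 2009.

[12] R. Levi, R. O. Roundy, D. B. Shmoys, V. A. Truong. Approximation algorithms for capacitated stochastic inventory control models. *Operations Research*, 2008.

[13] M. Akan, B. Ata. Bid-price controls for network revenue management: martingale characterization of optimal bid prices. *Mathematics of Operations Research*, 2009.

[14] A. Weintraub. A primal algorithm to solve network flow problems with convex costs. *Management Science*, 1974.

[15] M. Luby, N. Nisan. A parallel approximation algorithm for positive linear programming. *STOC*, 1993.

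[16] B. Awerbuch, Y. Azar, S. Plotkin. Throughput-competitive on-line routing. *FOCS*, 1993.

[17] A. Blum, A. Gupta, Y. Mansour, A. Sharma. Welfare and profit maximization with production costs. *FOCS*, 2011.

[18] M. Parnas, D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theoretical Computer Science*, 2007.

[19] A. Shamir. How to share a secret. *Communications of the ACM*, 1979.

[20] C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 1992.

[21] A. Juma, V. Kabanets, C. Rackoff, A. Shpilka. The black-box query complexity of polynomial summation. *Computational Complexity*, 2009.

[22] W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 1949.

## Appendix A: Properties of the Dual Objective

### A.1 Proof of Lemma 3.2

A randomized policy is a mixture of deterministic ones, so $\mathrm{OPT}$ is attained by a deterministic policy. For a deterministic $u$ and a feasible $Y$, let
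$$
K(u,Y)=\mathbb E\Big[\frac1T\sum_{t=1}^T\Big(c_{X_t}(u_t)+\frac\alpha2u_t^2+Y(X_T)u_t\Big)-h^\star_{X_T}(Y(X_T))\Big].
$$
This function is continuous and convex-concave on a product of finite-dimensional compact convex sets. It therefore has a saddle point $(u^*,Y^*)$.

Since $\mathbb E[Y(X_T)u_t]=\mathbb E[M^Y(X_t)u_t]$, the unique minimizer of $K(\cdot,Y)$ is $u_t=u_{X_t}(M^Y(X_t))$, and the minimum is $-D(Y)$. Hence $Y^*$ minimizes $D$, and $u_t^*=u_{X_t}(M^{Y^*}(X_t))$.

At each $s\in[-1,1]$, the function $h_v$ has a subgradient in $[-1,1]$. Consequently,
$$
h_v(s)-\frac\alpha2\le\max_{|m|\le1}\{ms-h_v^\star(m)\}\le h_v(s).
$$
It follows that $|\max_YK(u,Y)-\mathrm{Cost}(u)|\le\alpha/2$ for all $u$. As $u^*$ minimizes $\max_YK(\cdot,Y)$, we get $\mathrm{Cost}(u^*)\le\mathrm{OPT}+\alpha$.

The function $D$ is $\alpha$-strongly convex in $L^2(P)$. Together with Jensen's inequality, this gives, for each $t$,
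$$
\mathbb E|M^Y(X_t)-M^{Y^*}(X_t)|\le\|Y-Y^*\|_{L^2}\le\sqrt{2(D(Y)-D^*)/\alpha}.
$$
Finally, $u_v(\cdot)$ is $(1/\alpha)$-Lipschitz by strong convexity, and Assumption 3.1 gives $\mathrm{Cost}(u)-\mathrm{Cost}(u^*)\le\frac2T\sum_t\mathbb E|u_t-u_t^*|$. The triangle inequality completes the proof. ∎

### A.2 Proof of Lemma 3.3

Write $M_t=M^Y(X_t)$ and $s_k=\|M_{t_k}-M_{t_{k-1}}\|_{L^2}$. Martingale increments are orthogonal, so $\sum_ks_k^2\le1$. For the same reason, if $t_{k-1}<t<t_k$, then both $\mathbb E|M_t-M_{t_{k-1}}|$ and $\mathbb E|M_t-M_{t_k}|$ are at most $s_k$.

There are at most $T/H$ such times $t$ for each $k$. Rounding all times down to the grid, or all times up, thus changes $M_t$ by at most $H^{-1}\sum_ks_k\le H^{-1/2}$ on average. Rounding down gives the second claim. Rounding up turns $D$ into $3\Phi$, and gives the first claim because each $c_v^\star$ is 1-Lipschitz. ∎

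## Appendix B: Contraction Property of the Auction

### B.1 Proof of Lemma 4.1

(a) Let $v$ have depth $i$ with $1\le i<H$. By (2),
$$
\sum_{w\text{ child of }v}P(w)y_z(w,\sigma)-P(v)y_z(v,\sigma)
$$
is the sum of $\mu(f)z(f)$ over the forks with origin $i$ and $\omega_i=v$. This quantity does not depend on $\sigma$, which proves the claim.

(b) Write $\mathbb E_i$ for expectation given $Z_i$. Put $W_0=0$ and $W_k=\xi(Z_k)^+$ for $k\ge1$. This is a nonnegative submartingale. For $0\le i<H$ define, with $0/0=0$,
$$
d_i=\mathbb E_iW_{i+1}-W_i,\qquad \theta_i=\frac{d_i}{\mathbb E_iW_{i+1}}\in[0,1],\qquad a_i=W_H\,\theta_i\prod_{i<l<H}(1-\theta_l)\in[0,2].
$$
Since $(1-\theta_l)\mathbb E_lW_{l+1}=W_l$, successive conditioning gives $\mathbb E_ia_i=d_i$ and
$$
\mathbb E_ka_i=W_k\,\theta_i\prod_{i<l<k}(1-\theta_l)\qquad(k>i).
$$
Summing over $i<k$ yields $W_k-W_k\prod_{l<k}(1-\theta_l)$. The subtracted term is a nonnegative martingale that starts at $0$, so it vanishes. Hence $\sum_{i<k}\mathbb E_ka_i=W_k$.

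Apply the same construction to $\xi^-$ to obtain $a_i'$ and $d_i'$. For $i\ge1$ we have $d_i'=d_i$, because $\xi$ is a martingale. Give the forks of origin $0$ the weights $a_0(\omega)$ or $a_0'(\omega)$, according to their sign. For $i\ge1$ set
$$
z^*(i,\omega,\omega')=a_i(\omega)a_i'(\omega')/d_i .
$$
If $d_i=0$, both factors vanish and the weight is $0$. Averaging over $\omega'$ given $\omega_i$ gives $a_i(\omega)$. The load of a positive port at depth $k$ is therefore $\sum_{i<k}\mathbb E_ka_i=W_k$. The argument for negative ports is symmetric.

Split the forks into $H+1$ groups of mass one: two groups for origin $0$, and one for each other origin. Fix $i\ge1$ and a node at depth $i$. Let $\beta$ be the conditional mass of $B$ among the forks that originate at this node. Their conditional contribution to $\sum_B\mu z^*$ is at most
$$
\min\{d_i,\,4\beta/d_i\}\le2\sqrt\beta .
$$
By Jensen's inequality, the group $G$ contributes at most $2\sqrt{\mu(B\cap G)}$. The same bound holds for the groups of origin $0$, where $z^*\le2$. Summing over the groups by Cauchy–Schwarz finishes the proof. ∎

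### B.2 Proof of Lemma 4.2

We omit the subscript $e$ on $\psi$ and $\kappa$. The following facts hold at every port, whether or not it is accurate.

1. The tolls are nondecreasing in $j$ and lie in $[-1,2H]$, because $\psi(y)\ge-y$. A fork has at most $2H$ ports, so a fork through a closed port has positive toll. Thus a closed port sells nothing.
2. At every level, $\rho_jy-\psi(y)\le2^j\gamma$ for all $y\in[0,\kappa]$. At an open level, equality holds at $y=S_j$.
3. At an open level, $2^j\gamma<(2H+1)S_j\le2(2H+1)\le H^2$. Hence $j<J$ and $S_j\ge H^{-6}$.
4. The lots are nondecreasing in $j$. Indeed, adding the optimality inequalities in (3) for open levels $i<j$ gives $(2^j-2^i)\gamma/S_j\le(2^j-2^i)\gamma/S_i$.

Now suppose the node is accurate. Let $q_j$ be the volume sold so far at the open level $j$. While the port is at this level, the difference between its estimate and its marker is within $2H^{-9}$ of $q_j$. By fact 3 and $8J\le H^3$, this error is at most $S_j/(4J)$. Therefore $q_j\ge S_j/(4J)$ when the port leaves level $j$, and every round spent at level $j$ begins with $q_j\le3S_j/(4J)$.

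We claim that $q_j\le S_j/J$ at all times, by induction on the rounds. At the start of a round at level $j$, facts 3 and 4 bound the load by
$$
H^{-6}+\sum_{i\le j}S_i/J\le2S_j .
$$
The round multiplies the load by at most $1+\eta$. It thus adds at most $2\eta S_j=S_j/(4J)$, which proves the claim.

At most $J$ levels are open, so $\sum_jq_j/S_j\le1$. Hence $q_e=\sum_j(q_j/S_j)S_j$ is a convex combination of $0$ and the lots. In particular $q_e\le\kappa$. Let $j^*$ be the final level. Convexity of $\psi$, the identity $\psi(0)=0$ and fact 2 give
$$
\mathrm{Rev}_e-\psi(q_e)\ge\sum_j\frac{q_j}{S_j}\big(\rho_jS_j-\psi(S_j)\big)\ge\frac{1}{4J}\sum_{j<j^*}2^j\gamma\ge\eta\,(2^{j^*}\gamma-\gamma).
$$
Fact 2 at level $j^*$ completes the proof. ∎

### B.3 Proof of Theorem 4.3

Let $M=M^Y$, and let $M^*$ be the martingale of a feasible minimizer of $\Phi$. Put
$$
\xi^*=M^*-M,\qquad \xi(v)=q_{(v,+)}-q_{(v,-)} .
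$$
The two ports of a node have equal initial loads, so $\xi$ is a martingale by Lemma 4.1(a). Throughout the auction $z\le2H^9$, and so every load is at most $2H^{10}$. Sums over $v$ below run over non-root nodes, whose probabilities add up to $H$. Write
$$
\mathrm{Rev}_v=\mathrm{Rev}_{(v,+)}+\mathrm{Rev}_{(v,-)},\qquad \Pi_v=\rho_{(v,+)}\xi^*(v)^++\rho_{(v,-)}\xi^*(v)^- .
$$

**Step 1: an inequality at each node.** Let $v$ be accurate. For a convex $\varphi$ and $a,b\ge0$,
$$
\varphi(m+a-b)+\varphi(m)\le\varphi(m+a)+\varphi(m-b).
$$
Taking $m=\hat m_v$ and using the Lipschitz property, we get
$$
\varphi_v(M(v)+\xi(v))-\varphi_v(M(v))\le\sum_{\sigma}\psi_{(v,\sigma)}(q_{(v,\sigma)})+2H^{-9}.
$$
Apply Lemma 4.2 to the two ports with $y=(M^*(v)-\hat m_v)^\pm$. These volumes are within the capacities, and their two costs add up to $\varphi_v(M^*(v))-\varphi_v(\hat m_v)$. Replacing $\hat m_v$ by $M(v)$ in the resulting bound changes it by $O(H^{-8})$. We obtain
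$$
\varphi_v(M(v)+\xi(v))-\varphi_v(M(v))\le\mathrm{Rev}_v-\eta\Pi_v-\eta\big[\varphi_v(M(v))-\varphi_v(M^*(v))\big]+O(H^{-4}).\tag{4}
$$
At an inaccurate node, the bounds on loads and tolls give (4) with error $O(H^{11})$. Multiplying by $P(v)$, summing and taking expectations yields
$$
\mathbb E\,\Phi(Y+\xi)-\Phi(Y)\le\mathbb E\sum_vP(v)(\mathrm{Rev}_v-\eta\Pi_v)-\eta(\Phi(Y)-\Phi^*)+O(H^{-3}).\tag{5}
$$

**Step 2: total revenue.** By (2), one round contributes
$$
\sum_f\mu(f)\,\Delta z(f)\,\mathrm{toll}(f)
$$
to $\sum_vP(v)\mathrm{Rev}_v$, where $\Delta z$ is the increase of the weights in that round. Only forks with negative toll grow, so $\sum_vP(v)\mathrm{Rev}_v\le0$.

**Step 3: the final tolls.** Let $B$ be the set of forks whose final toll is negative. Tolls never decrease, so these forks grew in every round and end with $z\ge H^9$. Every fork uses a leaf port. The load of an accurate port is at most $H^{-6}+2\le3$. Therefore
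$$
H^9\,\mathbb E\mu(B)\le\mathbb E\sum_{v\text{ leaf}}P(v)\big(y_z(v,+)+y_z(v,-)\big)\le6+4H^{-5}\le7 .
$$
Let $z^*$ be the decomposition of $\xi^*$ from Lemma 4.1(b). Every fork has toll at least $-2H$, so
$$
\sum_vP(v)\Pi_v=\sum_f\mu(f)z^*(f)\,\mathrm{toll}(f)\ge-4H\sqrt{(H+1)\mu(B)} .
$$
By Jensen's inequality, the expectation is at least $-O(H^{-3})$.

**Step 4: clipping.** At an accurate leaf we have $\hat m_v=Y(v)$, and Lemma 4.2 gives $Y(v)+\xi(v)\in[-1,1]$. Hence $|Y'(v)-Y(v)-\xi(v)|\le2H^{-9}$. At any other leaf this difference is $O(H^{10})$. Since $\Phi$ is $H$-Lipschitz in $L^1(P)$,
$$
\mathbb E\,\Phi(Y')\le\mathbb E\,\Phi(Y+\xi)+O(H^{-4}).
$$
Combining this with (5) and Steps 2 and 3 proves the theorem. ∎

## Appendix C: Price and Load Estimators

### C.1 Proof of Lemma 5.1

Let $v$ have depth $k$. For each origin $i<k$, the forks that use $(v,\sigma)$ have total mass $P(v)$. The sampling procedure therefore selects such a fork $f$ with probability $\mu(f)/(kP(v))$, and $kz(f)$ has mean $y_z(v,\sigma)$.

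Condition on all samples from earlier rounds, which determine $z$. The terms of the estimate are then independent and lie in $[0,2H^{10}]$. By Hoeffding's inequality, the error exceeds $H^{-9}$ with probability at most $2e^{-H^2/2}$. The same bound holds for $\hat m_v$. Finally, $R\le H^4$, and $2(2R+1)e^{-H^2/2}\le H^{-15}$ for $H\ge16$. ∎

### C.2 Proof of Theorem 5.2

The initial gap is at most $H$. Applying Theorem 4.3 conditionally on each iterate gives
$$
\mathbb E\,\Phi(Y_L)-\Phi^*\le(1-\eta)^LH+O(H^{-3}/\eta)=O(H^{-2}).
$$

Divide the computation into $N=L(R+1)=O(\log^4H)$ stages. Each auction has one stage for the estimates $\hat m_v$ and one for each round. Attach independent samples to every pair of a node and a stage. The distribution of these samples does not depend on the state of the algorithm.

The *record* of a node after a stage consists of its function $\varphi_v$ and all its estimates so far. It determines the node's past and current tolls. At a leaf it also determines the iterates completed so far. The weight of a fork is determined by the past tolls of its ports.

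A record at stage $i$ can thus be computed from at most $4n$ simulator calls and at most $4nH+1$ records at stage $i-1$. These are the node's own record and the records along its sampled paths. The worst-case number of calls $Q_i$ satisfies
$$
Q_0=0,\qquad Q_i\le4n+(4nH+1)Q_{i-1}.
$$
Hence $Q_N\le(5nH)^N=\exp(O(\log^5H))$.

We draw the samples for a node and a stage when they are first needed, and store them. The answers then have the same joint law as if all samples had been drawn in advance. ∎

## Appendix D: Guarantees for the Online Policy

### D.1 Proof of Theorem 6.1

Regard all samples of Algorithm 2 as attached to nodes in advance. They are independent of the actual input path. Given these samples, $Y_L$ is fixed and the price in use is a function $p(X_t)$, so Lemma 3.2 applies.

Lemma 3.3 and Theorem 5.2 give $\mathbb E[D(Y_L)-D^*]=O(H^{-1/2})$. A refreshed price has mean absolute error at most $n^{-1/2}$. Thus Lemma 3.3 also gives
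$$
\frac1T\sum_{t=1}^T\mathbb E|p(X_t)-M^{Y_L}(X_t)|\le H^{-1/2}+n^{-1/2}.
$$
Averaging Lemma 3.2 over the samples and using Jensen's inequality, we find that the expected cost is at most
$$
\mathrm{OPT}+\alpha+O(\alpha^{-3/2}H^{-1/4}).
$$
For a large enough $C$, this is at most $\mathrm{OPT}+\epsilon$.

The policy simulates and evaluates at most $(H+1)n$ leaves, and $\log H=O(\log(1/\epsilon))$. Theorem 5.2 gives the bound on calls.

To estimate $\mathrm{OPT}$, make $O(\epsilon^{-2})$ independent runs of the policy on simulated inputs, with accuracy $\epsilon/2$. Average the realized costs, which lie in $[-2,2]$. ∎

### D.2 Proof of Corollary 6.2

**Multiple stopping.** We may assume $b\le T$. Take $I_v=[0,1]$, $c_v(u)=-r_vu$ and $h_v(s)=(s-b/T)^+$. If $W^*$ is the optimal expected reward, then $\mathrm{OPT}\le-W^*/T$.

Run Algorithm 2 and truncate its actions when their sum reaches $b$. Since $r_v\le1$, the truncated actions $\tilde u_t$ satisfy
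$$
\mathbb E\sum_tr_{X_t}\tilde u_t\ge-T\,\mathrm{Cost}(u)\ge W^*-\epsilon T .
$$
We round them by systematic sampling [22]. Draw an independent uniform $\zeta\in[0,1)$ and let $s_t=\tilde u_1+\dots+\tilde u_t$. Accept offer $t$ when $(s_{t-1},s_t]$ meets $\zeta+\mathbb Z$. Given the inputs and the fractional actions, this happens with probability $\tilde u_t$. At most $b$ offers are accepted. This proves the first claim, and replacing $\epsilon$ by $\epsilon/T$ gives total loss $\epsilon$.

**Inventory and storage control.** After subtracting a quantity that does not depend on the policy, we may assume $g_v(0)=0$. Extend the horizon to $T+1$. Add to the input an independent uniform $\tau\in\{1,\dots,T\}$, where the event $\{\tau=t\}$ is revealed in period $t+1$.

In periods $t\le\tau$, keep the action set and use the cost $c_{X_t}/(T-t+1)$. In later periods, use the action set $\{0\}$ and zero cost. Let the terminal cost be
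$$
h(s)=\frac{g_{X_\tau}((T+1)s)}{T+1}.
$$
Assumption 3.1 holds, and one call to the original simulator implements one call to the new one.

Policies for the two problems correspond: in period $t$, act as on the event $\{\tau\ge t\}$. This event has probability $(T-t+1)/T$, so the new cost equals the original objective divided by $T(T+1)$. Apply Theorem 6.1 with accuracy $\epsilon/(T(T+1))$. ∎

## Appendix E: Proof of Theorem 7.1

### E.1 Construction

Let $m=T-1$. Choose a prime $K$ with $2m<K\le4m$, and let $\mathbb F$ be the field with $K$ elements. Period $1$ reveals nothing. For $1\le t\le m$, period $t+1$ reveals an independent uniform $x_t\in\mathbb F\setminus\{0\}$. The non-root nodes are thus the strings of length at most $m$.

A *line* is an affine function $\ell:\mathbb F\to\mathbb F$. A *sharing* assigns a value $s(w)\in\mathbb F$ to each string $w$, such that for every non-leaf $w$ there is a line $\ell_w$ with
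$$
\ell_w(0)=s(w),\qquad \ell_w(x)=s(wx)\quad(x\ne0).
$$
The sharings form a vector space. The *secret* is $s(\varnothing)$.

Each sharing defines an instance. There are $m$ blocks of resources, each indexed by the $K^2$ lines, so $d=mK^2\le16T^3$. An action in period $t$ has the form
$$
u_t=\tfrac12(\pi_t-\pi'_{t-1}),
$$
where $\pi_t$ and $\pi_t'$ are probability vectors on block $t$ for $1\le t\le m$, and $\pi_0'=\pi_T=0$. The action sets are given by the following linear constraints.

- In period $1$, $\pi_1$ is supported on lines with $\ell(0)=0$.
- In period $1<t<T$, the law of $\ell(0)$ under $\pi_t$ equals the law of $\ell(x_{t-1})$ under $\pi'_{t-1}$.
- In period $T$, $\pi'_m$ is supported on lines with $\ell(x_m)=s(x_1\cdots x_m)$.

These are nonempty polytopes in the unit $\ell_1$ ball. With $c_v=0$ and $h_v=\|\cdot\|_1$,
$$
\mathrm{Cost}(u)=\frac1{2T}\sum_{t=1}^m\mathbb E\|\pi_t-\pi_t'\|_1 .
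$$

### E.2 The Value Determines the Secret

If the secret is $0$, let both $\pi_t$ and $\pi'_t$ be the point mass at $\ell_{x_1\cdots x_{t-1}}$. This policy is feasible, so $\mathrm{OPT}=0$.

Suppose the secret is $1$, and fix a policy. Put $\delta_0=1$ and
$$
\delta_t=\pi_t'\{\ell:\ell(x_t)\ne s(x_1\cdots x_t)\}\qquad(1\le t\le m).
$$
The last constraint gives $\delta_m=0$. By the first two constraints, $\pi_t$ gives mass $\delta_{t-1}$ to the lines with $\ell(0)\ne s(x_1\cdots x_{t-1})$. Each such line agrees with $\ell_{x_1\cdots x_{t-1}}$ in at most one point. Since $\pi_t$ is chosen before $x_t$ is drawn,
$$
\mathbb E\delta_t\ge\mathbb E\delta_{t-1}-\frac1{K-1}-\frac12\mathbb E\|\pi_t-\pi_t'\|_1 .
$$
Summing over $t$ gives $T\,\mathrm{Cost}(u)\ge1-m/(K-1)\ge1/2$. An estimate of $\mathrm{OPT}$ within $1/(5T)$ therefore distinguishes secret $0$ from secret $1$.

### E.3 Few Trajectories Reveal Nothing

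We claim that for every set $Q$ of fewer than $2^m$ leaves, some sharing has secret $1$ and vanishes on $Q$. We argue by induction on the depth $m$, keeping the field fixed. At depth $0$ the set $Q$ is empty and there is nothing to prove.

At positive depth, at most one child subtree contains $2^{m-1}$ or more elements of $Q$. Let $x^*$ index that child, or any child if there is none. Use the line $\ell(x)=1-x/x^*$ at the top, and assign $0$ to the whole subtree of $x^*$. In the subtree of any other $x$, use $\ell(x)$ times the sharing given by induction. This proves the claim.

Now draw the secret uniformly from $\{0,1\}$, and then draw a uniform sharing with that secret. A simulator call exposes one leaf value, and the paths it samples do not depend on the sharing.

Consider an algorithm that makes fewer than $2^m$ calls, and fix its randomness and that of the simulator. Each possible transcript is the event that the sharing takes specified values on a specified set $Q$ of fewer than $2^m$ leaves. Adding the sharing from the claim is a bijection from the sharings with secret $0$ in this event to those with secret $1$.

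Every transcript is therefore equally likely under the two secrets, and the algorithm identifies the secret with probability exactly $1/2$. By Appendix E.2, it cannot estimate $\mathrm{OPT}$ within $1/(5T)$ with probability $2/3$ on every instance. ∎
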